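Claude

*Autonomous unpublished manuscript*

• LETTER •

# Multi-agent distributed exploration for policy evaluation on undirected state graphs via effective-resistance decomposition

Policy evaluation needs samples from every part of the state space, and a team of agents can collect them in two ways. In parallel computing, every agent works on the whole state space. In distributed exploring, each agent follows a given policy inside its own region. Chen et al. [1] treat both classes, but take the regions as given. This leaves open whether a general state space has good regions at all, and how much is lost by keeping the agents inside them.

We study these questions for the uniformly random policy on a known undirected state graph. Unconfined walkers are well studied. With a common starting state, $N$ of them may reduce the cover time by only a factor of order $\log N$ [2]. Independent stationary starts give a linear speedup [3], and further bounds for such starts appear in [4]. These results do not apply to confined agents, because confinement removes routes by which a state is reached.

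Existing decompositions do not settle the matter either. Cutting a graph with $m$ edges into $N$ connected pieces of size $O(m/N)$ guarantees only the hitting time $O((m/N)^2)$. Partitions into expanders [5] control conductance, but need not split a large expander at all. Effective-resistance clustering [6] gives pieces of small resistance diameter, but does not control their number or sizes.

This letter makes two contributions. First, confinement costs only logarithmic factors. Suppose that $N$ unconfined walkers, however placed and coupled, find each edge within $T$ steps with probability at least $1/2$. Then $O(N\log m)$ agents in possibly overlapping regions achieve hitting time $O(T\log m)$ from arbitrary starts in those regions. Against stationary walkers, $O(N)$ agents suffice, and the factor $\log m$ in the time is then optimal in the worst case. Second, every connected graph can be covered by $O(m/s)$ subgraphs with $O(s)$ edges, for any $s\le m$, with only a logarithmic loss in one plus the resistance diameter. This gives a speedup of order $N/\log m$ on every graph, whenever there are fewer agents than states.

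**Problem description.** Let $G=(V,E)$ be a connected, undirected, loopless multigraph with $m\ge2$ edges. Vertices are states, and directed edges are actions. The exploration policy chooses an incident edge uniformly. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

A *territory* is a connected subgraph $H$ with $|H|\ge1$ edges. Its agent chooses uniformly among the incident edges of $H$. Let $\tau(H)$ be the expected time to traverse a directed edge of $H$, maximized over that edge and the starting state. Let $t_{\rm hit}(H)$ and $t_{\rm cov}(H)$ be the usual worst-case expected hitting and cover times of states. Let $\rho(H)$ be the largest effective resistance between two states, computed inside $H$.

The commute-time identity [7] and the mean return time $2|H|$ of a directed edge give

$$|H|\rho(H)\le t_{\rm hit}(H)\le\tau(H),\qquad 2|H|\le\tau(H)\le2|H|(1+\rho(H)).\tag{1}$$

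Any block of $\lceil2\tau(H)\rceil$ steps contains a given directed edge with conditional probability at least $1/2$. Hence $t_{\rm cov}(H)\le C\tau(H)\log m$.

For the parallel class, call a pair of positive integers $(N,T)$ *attainable* if there are $N$ random walks on $G$ such that each edge is traversed within $T$ steps, by at least one of them, with probability at least $1/2$. Each walk follows the uniform policy marginally. The initial distributions and the coupling are arbitrary.

Territories must be allowed to share states, as a star shows. We also let them share edges, with bounded average overlap. Undirectedness cannot simply be dropped, since an agent cannot keep moving inside a proper part of a directed cycle.

**Distributed exploration algorithm.** The territories are built from Green functions of killed walks. Appendix A gives the details.

1. Remove disjoint *root clusters* until every remaining Green-function ball has small volume.
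2. Give each edge entering a root a heavy-tailed random weight. Attach the remaining states to these edges according to their weighted exit probabilities.
3. Pack the resulting cells, together with their root, into territories.

Each traversal of a directed edge $e$ yields an independent reward in $[0,1]$, drawn from a fixed law with unknown mean $r(e)$. Assign $e$ to one agent whose territory contains it. On observing its $k$th reward $r_k(e)$, that agent updates the time average

$$\hat r_k(e)=\frac{k-1}{k}\hat r_{k-1}(e)+\frac1k r_k(e).\tag{2}$$

The estimates are then pooled. For a target policy $\pi$ and discount $\gamma\in[0,1)$, let $V^\pi$ and $\hat V^\pi$ be the value functions for $r$ and $\hat r$.

**Main results.** The first theorem compares the two classes on each graph.

**Theorem 1.** If $(N,T)$ is attainable, then $E$ is covered by territories $H_1,\dots,H_M$ with

$$M\le CN\log m,\qquad \max_i\tau(H_i)\le CT\log m,\qquad \sum_i|H_i|\le Cm.\tag{3}$$

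If $(N,T)$ is attainable with every walk started from the stationary distribution, one can take $M\le CN$.

**Theorem 2.** The following hold for every graph $G$ as above.

(a) For every integer $1\le s\le m$, the set $E$ is covered by at most $Cm/s$ territories with $|H_i|\le4s$ and

$$\rho(H_i)\le C(1+\rho(G))\log m.\tag{4}$$

(b) For every $N\le m$, the set $E$ is covered by at most $N$ territories with $\tau(H_i)\le C\tau(G)\log m/N$.

(c) For every $N<|V|$, the set $V$ is covered by at most $N$ territories with

$$t_{\rm hit}(H_i)\le\frac{C\,t_{\rm hit}(G)\log m}{N},\qquad t_{\rm cov}(H_i)\le\frac{C\,t_{\rm hit}(G)\log^2m}{N}.\tag{5}$$

The logarithms in (4) and (5) cannot be improved in general.

**Theorem 3.** There are arbitrarily large cubic graphs with $\rho(G)\le C$ and the following property. If $m^{2/5}\le M\le m^{3/5}$, then any $M$ territories covering $V$ include one with

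$$t_{\rm hit}(H)\ge c\,\frac mM\log m,\qquad t_{\rm cov}(H)\ge c\,\frac mM\log^2m.\tag{6}$$

**Theorem 4.** Let territories cover $E$ with $\tau(H_i)\le\tau$, and let $\varepsilon,\alpha\in(0,1)$. Start each agent anywhere in its territory and run (2) for $\lceil2\tau\rceil\lceil8\varepsilon^{-2}\log(6m/\alpha)\rceil$ steps. With probability at least $1-\alpha$, every policy $\pi$ satisfies $\|\hat V^\pi-V^\pi\|_\infty\le\varepsilon/(1-\gamma)$.

By Theorems 1 and 4, $O(T\varepsilon^{-2}\log m\log(m/\alpha))$ steps per agent suffice, with no stationary initialization. Theorem 3 concerns teams of polynomial size. We do not know whether $\log m$ in Theorem 2(b) can be replaced by $\log(N+1)$ for small teams.

**Examples: case 1 parallel exploring is faster.** The graphs of Theorem 3 have $\tau(G)=O(m)$. Take $N=\lceil\sqrt m\rceil$ and $T=\lceil6\tau(G)/N\rceil$. A stationary walk finds a given edge within $2\tau(G)$ steps with probability at least $1/2$. This interval is covered by at most $N/2$ blocks of length $T$, so the walk finds the edge within $T$ steps with probability at least $1/N$. Thus independent stationary walks attain $(N,T)$. By (6), any $O(N)$ territories need hitting time $\Omega(T\log m)$.

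**Examples: case 2 distributed exploring is faster.** Let $N$ be even. Attach $Nk^2$ leaves and $4N$ paths of length $k$ to one hub. Give $2k^2$ leaves to each of $N/2$ agents, and eight paths to each of the others. By (1), every territory has $\tau=O(k^2)$.

For $N$ unconfined walkers, some path is initially occupied, away from the hub, with probability at most $1/4$. An excursion from the hub reaches the tip of that path with probability at most $1/(Nk^3)$. Attainability therefore requires $T\ge k^3/4$. So confinement can gain a polynomial factor over every placement and coupling.

**Supporting information** Appendix A, which follows the references, contains the proofs.

## Appendix A

We use three standard facts about effective resistance [8]. It is a metric, it does not increase when edges are added, and it equals the least energy of a unit flow.

### A.1 Green functions and resistance

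Let $\Delta$ be the combinatorial Laplacian, and put $\operatorname{vol}(W)=\sum_{x\in W}\deg(x)$. Fix a nonzero function $\kappa:V\to[0,\infty)$ and let $w=\deg+\kappa$. From $x$, the *killed walk* takes each incident edge with probability $1/w(x)$ and otherwise dies. Write $\mathcal E(f,f')=f^\top(\Delta+\operatorname{diag}\kappa)f'$ and $\mathcal E(f)=\mathcal E(f,f)$.

For $W\subseteq V$, define

$$g_W(x,y)=\sum_{x=x_0,\dots,x_k=y}\ \prod_{j=0}^k\frac1{w(x_j)}.$$

The sum runs over all paths in $W$, with repetitions allowed and parallel edges distinguished. The matrix $g_W$ is the inverse of the principal submatrix of $\Delta+\operatorname{diag}\kappa$ on $W$. It is symmetric and positive definite, and its entries increase with $W$. The probability of reaching $y$ from $x$ without leaving $W$ is $g_W(x,y)/g_W(y,y)$.

In Lemmas 1–4, fix $D\subseteq V$ and $R\ge1$ such that

$$g_D(y,y)\le R\quad\text{for all }y\in D.\tag{A1}$$

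Then every entry of $g_W$ is at most $R$ for $W\subseteq D$. Let $Q\ge8$ be an upper bound for $|V|$, $m$, $R$ and $\max w$. Put

$$\zeta=Q^{-20},\qquad \operatorname{Ball}_W(x)=\{y\in W:g_W(x,y)\ge\zeta\}.$$

The first lemma shows that a polynomially small chance of travelling inside $W$ already forces a small resistance inside $W$.

**Lemma 1.** Let $W\subseteq D$ and $g_W(x,z)>0$. The effective resistance between $x$ and $z$ in $G[W]$ is at most

$$(1+R)\log\frac{g_W(x,x)\,g_W(z,z)}{g_W(x,z)^2}.$$

*Proof.* Assume $x\ne z$, and work in their component of $G[W]$. There $u=g_W(x,\cdot)$ and $v=g_W(\cdot,z)$ are positive. For a directed edge $e=(y,y')$ with reverse $\bar e$, put

$$a(e)=\frac{u(y)v(y')}{g_W(x,z)},\qquad f(e)=a(e)-a(\bar e).$$

The sum of $u$ over the neighbors of $y$ in $W$, with multiplicity, is $w(y)u(y)-\mathbf 1_{y=x}$. The same holds for $v$ with $z$ in place of $x$. Hence the net outflow of $f$ at $y$ is $\mathbf 1_{y=x}-\mathbf 1_{y=z}$, so $f$ is a unit flow.

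Let $u_0$ be the total weight of the paths in $W$ from $x$ to $y$ that never use the directed edge $e$. Splitting paths at their first use of $e$ gives

$$u(y)=u_0\,(1+g_W(y',y)),\qquad u_0\,v(y')\le g_W(x,z).$$

Thus $a(e)\le1+R$.

For $a,b\in(0,1+R]$, we have $(a-b)^2\le(1+R)(a-b)\log(a/b)$. With $\psi=\log(v/u)$, we also have $\log(a(e)/a(\bar e))=\psi(y')-\psi(y)$. Summing over the edges, each oriented once, gives

$$\sum_ef(e)^2\le(1+R)\sum_ef(e)(\psi(y')-\psi(y))=(1+R)(\psi(z)-\psi(x)).$$

This is the stated bound. ∎

**Lemma 2.** Let $x\in W\subseteq D$. There is an ordered set $A$, starting with $x$, such that $\operatorname{Ball}_W(x)\subseteq A\subseteq W$ and every nonempty initial segment of $A$ induces a connected graph of resistance diameter at most $CR\log Q$.

*Proof.* Add $\eta=\zeta/(2Q^3)$ to $\kappa$ at every vertex, and denote the new Green functions by $g'$. The identity $g_W-g'_W=\eta g_Wg'_W$ shows that each entry decreases by at most $\eta QR^2\le\zeta/2$.

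Put $u=g'_W(x,\cdot)$, and order $A=\{u\ge\zeta/2\}$ by decreasing $u$. This set contains the ball, which contains $x$ because $g_W(x,x)\ge1/Q$.

Let $I$ be an initial segment and $t=\min_Iu$. For $y\in I\setminus\{x\}$, the sum of $u$ over the neighbors of $y$ in $W$ is $(w(y)+\eta)u(y)$. So some neighbor $y'$ satisfies

$$u(y')\ge(1+\eta/Q)\,u(y)\ge t+\eta t/Q.$$

In particular, $y'\in I$, and the first element of $A$ is $x$.

Consider paths from $y'$ to $x$ that leave $I$. Splitting them at their first vertex outside $I$, where $u\le t$, shows that they contribute at most $t$ to $u(y')$. Therefore

$$g_I(x,y')\ge u(y')-t\ge\zeta^2/(4Q^4).$$

By Lemma 1, the resistance from $x$ to $y'$ in $G[I]$ is at most $CR\log Q$. The edge $y'y$ adds at most one. ∎

### A.2 Construction of the territories

For $U\subseteq D$, a *port* is an edge $e$ between $U$ and $D\setminus U$. Let $y_e$ be its end in $U$. Then $q_e(x)=g_U(x,y_e)$ is the probability that the killed walk from $x$ leaves $U$ through $e$.

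The next lemma attaches states to ports with bounded average overlap. Its random weights adapt the exponential shifts of [9] to exit probabilities.

**Lemma 3.** There are sets $W_e\subseteq\operatorname{Ball}_U(y_e)$ with $\sum_e\operatorname{vol}(W_e)\le C\operatorname{vol}(U)$ and the following property. For every $x\in U$ with $\sum_eq_e(x)\ge Q^{-2}$, some port $e$ satisfies $y_e\in W_e$ and $x\in\operatorname{Ball}_{W_e}(y_e)$.

*Proof.* Ignore vertices at which all $q_e$ vanish. Let the $\xi_e$ be independent exponential variables of mean one, and set

$$a_e=\xi_e^{-4},\qquad F=\sum_ea_eq_e,\qquad p_e=\frac{a_eq_e}{F},\qquad \Phi=\sum_e\sqrt{p_e}\ge1.$$

*Choice of weights.* Fix $y$. For the ports with $q_e(y)>0$, the variables $t_e=\xi_e/q_e(y)^{1/4}$ are independent exponentials, and

$$\Phi(y)\le\sum_e(t_{\min}/t_e)^2.$$

Rescale them so that their rates $\lambda_e$ sum to one. Then $t_{\min}$ is exponential with mean one. Condition on $t_{\min}=t$ and on the minimizing port. The other terms of the sum are independent and lie in $[0,1]$. Their means are at most

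$$\lambda_e\int_0^\infty\frac{t^2}{(t+b)^2}\,db=\lambda_et.$$

It follows that

$$\mathbb E\exp\big((\Phi(y)-1)/2\big)\le\mathbb E\exp\big((\exp(1/2)-1)\,t_{\min}\big)\le C,$$

and so $\mathbb E\Phi(y)^4\le C$.

All $\xi_e$ lie in $[1/(8Q),8Q]$ with probability at least $3/4$. By Markov's inequality, we can therefore fix weights with

$$\sum_y\deg(y)\Phi(y)^4\le C\operatorname{vol}(U),\qquad \frac{\max_ea_e}{\min_ea_e}\le(8Q)^8\le Q^{16}.\tag{A2}$$

Define

$$W'_e=\{p_e\ge\Phi^{-4}/64\},\qquad W_e=W'_e\cap\{q_e\ge\zeta\}.$$

Since $\sum_ep_e=1$, a vertex $y$ belongs to at most $64\Phi(y)^4$ of these sets. With (A2), this proves the volume bound.

*Travel inside one set.* Start the killed walk $X_t$ at $x$. Multiply the probability of every path that exits through $e$ by $a_e/F(x)$, and discard the paths that do not exit through a port. This Doob transform is a probability law $\mathbb P^*$. Given the path up to time $t$, its exit port $J$ equals $e$ with probability $p_e(X_t)$.

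For $j\ge1$, put $\theta_j=2^{-4j-2}$. Let $\sigma_j$ be the first time before exit at which $\Phi(X_t)\le2^j$. Condition on the path up to this time, when it exists, and write $y=X_{\sigma_j}$.

Consider the event that $J=e$ and that $p_e(X_t)<\theta_j$ at some $t\ge\sigma_j$. Its probability is at most $p_e(y)$. By stopping at the first such $t$, it is also at most $\theta_j$. Summing over $e$ gives at most

$$\sum_e\sqrt{\theta_jp_e(y)}\le2^j\sqrt{\theta_j}=2^{-j-1}.$$

So with $\mathbb P^*$-probability at least $1/2$, none of these events occurs for any $j$.

In that case, fix a time $t$ before exit and take the least $j\ge1$ with $\Phi(X_t)\le2^j$. Then $t\ge\sigma_j$ and $2^j\le2\Phi(X_t)$. Hence $p_J(X_t)\ge\theta_j\ge\Phi(X_t)^{-4}/64$, and the path stays in $W'_J$.

There are at most $Q$ ports. So for some $e$, the original probability of staying in $W'_e$ and exiting through $e$ is at least

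$$\frac{F(x)}{2Qa_e}\ge\frac{Q^{-19}}2\ge2\zeta.$$

The probability of visiting $\{q_e<\zeta\}$ and then exiting through $e$ is at most $\zeta$. Thus $x,y_e\in W_e$ and $g_{W_e}(x,y_e)\ge\zeta$. ∎

**Lemma 4.** Let $B\subseteq D$, let $\chi$ vanish outside $D$ and satisfy $\chi\ge1$ on $B$, and let $s\ge1$ be an integer. The edges meeting $B$ are covered by at most

$$C\big(R\,\mathcal E(\chi)+\operatorname{vol}(D)/s\big)$$

territories. Each has at most $4s$ edges and resistance diameter at most $CR\log Q$. Their sizes sum to at most $C\operatorname{vol}(D)$.

*Proof. Roots.* Choose a maximal set $Z\subseteq B$ with $g_D(z,z')<1/Q$ for distinct $z,z'\in Z$. By the Cauchy–Schwarz inequality,

$$|Z|^2\le(\mathbf 1_Z^\top\chi)^2\le(\mathbf 1_Z^\top g_D\mathbf 1_Z)\,\mathcal E(\chi)\le|Z|(R+1)\,\mathcal E(\chi).$$

So $|Z|\le2R\,\mathcal E(\chi)$. By maximality and (A1), the killed walk from any $x\in B$ reaches $Z$ inside $D$ with probability at least $Q^{-2}$.

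Make each vertex of $Z$ a singleton root. Do the same for each vertex of $D$ with degree greater than $s$. Let $U$ be the rest of $D$.

While some $\operatorname{Ball}_U(x)$ has volume at least $s$, apply Lemma 2 and take the shortest initial segment of volume at least $s$. Make it a root and remove it from $U$. Its volume is less than $2s$, so it induces at most $s$ edges.

At the end there are at most $|Z|+\operatorname{vol}(D)/s$ disjoint roots, each of resistance diameter at most $CR\log Q$. Every ball in $U$ now has volume less than $s$.

*Cells.* Apply Lemma 3 to $U$. Every $x\in B\cap U$ meets its hypothesis, because a path to $Z$ inside $D$ must use a port. For each port with $y_e\in W_e$, let $A_e$ be the set given by Lemma 2 for $W_e$ and $y_e$.

These cells cover $B\cap U$. Each has volume less than $s$ and resistance diameter at most $CR\log Q$, and is joined to a root by its port. Their volumes sum to at most $C\operatorname{vol}(D)$.

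*Packing.* Pack the cells of each root greedily into bins of total volume less than $2s$, so that all bins but the last have volume at least $s$. A root with no cells gets one empty bin. For each bin, take the union of the graphs induced by the root and by each cell, together with the ports of those cells.

Each such graph is connected, has at most $3s$ edges, and has resistance diameter at most $CR\log Q$. Apart from one graph per root, there are at most $C\operatorname{vol}(D)/s$ of them. Since the roots are disjoint, the total size is at most $C\operatorname{vol}(D)$.

These graphs cover $B$. Assign each edge meeting $B$ to a graph containing one of its ends. Replace a graph that receives $k$ edges by $\lceil k/s\rceil$ copies, and distribute the assigned edges among them, at most $s$ to each. This creates at most $\operatorname{vol}(B)/s$ extra graphs. It adds at most $4\operatorname{vol}(B)$ to the total size and at most two to each resistance diameter. ∎

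### A.3 Proof of Theorem 1

If $N>m$, use single edges as territories. If $T>4m^2$, use $G$ itself, by (1). Assume that neither holds.

Take $\kappa=\deg/T$. The killed walk is then the uniform walk with survival probability $T/(T+1)$ per step. It survives $T$ steps with probability more than $1/3$. Let $\nu$ be the sum of the $N$ initial distributions, and put $\ell=g_V\nu$. Summing the equation $(\Delta+\operatorname{diag}\kappa)\ell=\nu$ over $V$ gives

$$\sum_y\deg(y)\ell(y)=NT.\tag{A3}$$

The expected number of killed walkers that reach $y$ is $\ell(y)/g_V(y,y)$. The expected number of traversals of an edge $yy'$ is $\ell(y)+\ell(y')$. Neither depends on the coupling, and attainability makes both at least $1/6$. Therefore

$$g_V(y,y)\le6\ell(y)\quad\text{for all }y,\tag{A4}$$

and every edge has an end with $\ell\ge1/12$.

By (A3), at most $N$ edges meet $\{\ell>T\}$. Make each of them a territory. For each $a=2^j/12\le T$ with $j\ge0$, define

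$$B_a=\{a\le\ell<2a\},\qquad D_a=\{a/2<\ell<4a\}.$$

Every remaining edge meets some $B_a$. By (A4), condition (A1) holds on $D_a$ with $R=24a$, and we may take $Q=96m^2$.

Let $\varphi$ equal one on $[a,2a]$, vanish outside $(a/2,4a)$, and interpolate linearly in between. It is $(2/a)$-Lipschitz and $\varphi(0)=0$. Put $\bar\ell=\min(\ell,4a)$ and $\chi=\varphi(\ell)=\varphi(\bar\ell)$. Comparing the forms term by term gives

$$\mathcal E(\chi)\le\frac4{a^2}\mathcal E(\bar\ell)\le\frac4{a^2}\mathcal E(\bar\ell,\ell)=\frac4{a^2}\nu^\top\bar\ell\le\frac{16N}a.$$

For each nonempty $B_a$, apply Lemma 4 with $s=\lceil T/a\rceil\le2T/a$. It gives at most $C(N+a\operatorname{vol}(D_a)/T)$ territories. By (1), each satisfies

$$\tau(H)\le8s(1+Ca\log m)\le CT\log m.$$

A vertex lies in at most three sets $D_a$, and $a<2\ell$ on $D_a$. Together with (A3), this gives

$$\sum_a\operatorname{vol}(D_a)\le6m,\qquad \sum_a a\operatorname{vol}(D_a)\le6NT.$$

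There are $O(\log m)$ values of $a$, which proves (3). For stationary starts, $\ell$ is the constant $NT/(2m)$. At most one $B_a$ is then nonempty, so $M\le CN$. ∎

### A.4 Proof of Theorem 2

(a) Put $\kappa=1/(1+\rho(G))$ at one vertex $o$, and $\kappa=0$ elsewhere. Then $g_V(y,y)$ is the resistance from $y$ to $o$ plus $1+\rho(G)$. Apply Lemma 4 with $B=D=V$, $\chi=1$, $R=2(1+\rho(G))$ and $Q=4m$. Here $R\,\mathcal E(\chi)=2$, so there are at most $C_0m/s$ territories, for an absolute constant $C_0\ge1$.

(b) If $N<C_0$, use $G$. Otherwise apply (a) with $s=\lceil C_0m/N\rceil$. By (1),

$$\tau(H_i)\le\frac{Cm(1+\rho(G))\log m}{N}\le\frac{C\tau(G)\log m}{N}.$$

(c) We first thin $G$ by repeated halving, as in [11]. We use the following theorem from [10]. If $\sum_ev_ev_e^\top=I$ and $\|v_e\|^2\le b$ for all $e$, then the vectors can be split into two parts, each with $\|\sum v_ev_e^\top\|\le(1/\sqrt2+\sqrt b)^2$.

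Suppose that $\rho(G)\le b<1/100$. Apply this theorem, on the orthogonal complement of the constants, to the vectors $v_{xy}=\Delta^{-1/2}(\mathbf 1_x-\mathbf 1_y)$. Their squared norms are effective resistances, so they are at most $b$. Each part has Laplacian at least $\frac12(1-4\sqrt b)\Delta$. The smaller part is thus a connected spanning subgraph with at most half the edges and resistance diameter at most $2b/(1-4\sqrt b)$.

Start with $b=\rho(G)$, and repeat with this new bound until $b\ge1/100$. The value of $b$ at least doubles each time, so the product of the factors $(1-4\sqrt b)^{-1}$ is bounded by an absolute constant. The resulting graph $G'$ satisfies

$$|G'|(1+\rho(G'))\le Cm\rho(G)\le Ct_{\rm hit}(G).$$

If $G'$ is a single edge, use it as the only territory. Otherwise apply (b) to $G'$, noting that $N\le|V|-1\le|G'|$. The second bound in (5) follows from $t_{\rm cov}(H)\le C\tau(H)\log m$. ∎

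### A.5 Proof of Theorem 3

Take a uniformly random simple cubic graph on $n$ vertices, with $n$ large and even. With probability tending to one, its edge expansion is at least an absolute constant [12]. By Cheeger's inequality, so is the second eigenvalue of $\Delta$. Hence $\rho(G)\le C$.

We also need small subgraphs to be sparse. In the configuration model, a given set of $k\le n^{2/3}$ vertices spans at least $k+j$ edges with probability at most $(7k/n)^{k+j}$. A union bound over the sets of size $k$ gives at most $20^kn^{-j/4}$. For an integer $j>40k/\log n$, this is at most $(20\exp(-5))^kn^{-1/8}$, whose sum over $k$ tends to zero. The model is simple with probability bounded away from zero. So we may fix $G$ such that

$$\text{every set of }k\le n^{2/3}\text{ vertices spans at most }(1+40/\log n)k\text{ edges.}\tag{A5}$$

Some territory $H$ has $k\ge n/M\ge n^{1/3}$ vertices. Suppose first that $k>n^{2/3}$. Since $\rho(H)\ge1/3$, both times in (6) are at least $(k-1)/3$, which suffices.

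Now let $k\le n^{2/3}$. We find $n^c$ vertices at pairwise resistance at least $c\log n$ in $H$. Let $K$ be the 2-core of $H$, that is, its largest subgraph of minimum degree at least two. Let $k'$ be its number of vertices.

If $k'\le\sqrt k$, deleting the edges of $K$ leaves at most $\max(1,k')$ trees. One of them has at least $\sqrt k$ vertices. Its edges are bridges of $H$, so resistance equals distance on it. Degrees are at most three, so a greedy choice gives $ck^{1/4}$ vertices at pairwise distance at least $\frac14\log_2k$.

If $k'>\sqrt k$, then (A5) shows that at most $80k'/\log n$ vertices have degree three in $K$. The others number at least $k'/2$. They form either one cycle or at most $120k'/\log n$ paths. Cut these into disjoint segments of $L=\lfloor(\log n)/480\rfloor$ vertices. At most $k'/4$ vertices are left over, so there are at least $k'/(4L)$ segments. Trees hanging from $K$ carry no current. The midpoints of the segments therefore have pairwise resistance at least $cL$.

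In both cases, the pairwise commute times of the chosen vertices are at least $ck\log n$. This gives the first bound in (6). For the second, we use the Matthews-type bound of [13]: if $A$ is a set of vertices with pairwise commute times at least $t$, then $t_{\rm cov}\ge ct\log|A|$. ∎

### A.6 Proof of Theorem 4

Divide time into $b=\lceil8\varepsilon^{-2}\log(6m/\alpha)\rceil$ blocks of length $\lceil2\tau\rceil$. In each block, a given directed edge is traversed by its agent with conditional probability at least $1/2$. It therefore receives fewer than $b/4$ samples with probability at most $\exp(-b/8)$.

The sample means in (2) form a reverse martingale. By Doob's inequality and Hoeffding's lemma, the probability that $|\hat r_k(e)-r(e)|>\varepsilon$ for some $k\ge b/4$ is at most $2\exp(-b\varepsilon^2/2)$.

A union bound over the $2m$ directed edges gives $\|\hat r-r\|_\infty\le\varepsilon$ with probability at least $1-\alpha$. On this event, the two discounted returns differ by at most $\varepsilon/(1-\gamma)$ along every trajectory. ∎
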